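# Minimax rates in the $p_0$ model for directed networks under pairwise edge local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under pairwise edge local differential privacy, each dyad of a directed network is held and reported by just one of its endpoints. For every such assignment, we find the minimax risk of every node in the $p_0$ model with bounded node parameters, a known density factor $\rho\le 1$ and privacy parameter $\epsilon\le 1$. A node that holds $k$ dyads has mean squared error of order
$$\{1+n\rho^2\epsilon^2+\min(k\rho,\,k^2\rho^2\epsilon^2)\}^{-1}.$$
The lower bound covers fully interactive protocols, and one noninteractive mechanism attains it for all nodes at once. For the triangular assignment of Sun, Yan and Jiang, we show that their $\ell_\infty$ rate is optimal in $n$ and $\epsilon$, while the average error of edge flipping can be improved by polynomial factors. The minimax average error vanishes if and only if $n\rho\epsilon\to\infty$, whereas edge flipping needs $\sqrt n\rho\epsilon\to\infty$. Up to constants, the triangular assignment is the worst one, and balanced assignments attain the centralized rate.

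**Key words:** Edge flipping, Local DP, Minimax lower bound, $p_0$ model.

## 1 Introduction

The links of a communication or contact network are often confidential. *Differential privacy* (DP) limits what a release can reveal about any one of them [Dwork et al. (2006)], and *local* DP (LDP) does so without a trusted curator. Because a link concerns two people, a local mechanism must specify who reports it [Hehir et al. (2025)]. One convention orders the nodes and lets each report only its links to one side, so that no link is charged twice to the privacy budget [Imola et al. (2021)]. Sun, Yan and Jiang (2025) build this convention into their definition of *pairwise edge LDP*: node $i$ holds the dyads $(a_{i,j},a_{j,i})$ with $j>i$.

Sun et al. (2025) release the network by flipping edges and fit the $p_0$ model by moment equations. For bounded parameters and $\epsilon\gg(\log n/n)^{1/2}$, their $\ell_\infty$ error is $O_p(\{\log n/(n\epsilon^2)\}^{1/2})$. Their asymptotic variances have order $1/(n\epsilon^2)$. They give no lower bound, and their mechanism does not use the fact that one node holds many dyads.

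Chang et al. (2024) studied edge flipping in the undirected $\beta$-model. Karwa and Slavković (2016) and Yan (2021) added Laplace noise to full degrees, and Ye et al. (2022) and Zhu et al. (2023) combined flipped edges with noisy full degrees. For the dense $\beta$-model, Mandal and Nandy (2026) give the centralized rate up to logarithms and state a lower bound of order $1/(n\epsilon^2)$ for locally perturbed degrees. Computing full degrees locally requires both endpoints to use each dyad, which pairwise edge LDP excludes. To our knowledge, the minimax risk under this restriction has not been determined.

We determine it for bounded node parameters, every known density factor $\rho\le1$ and every $\epsilon\le1$. There are three contributions.

(1) For every assignment of dyads to endpoints, we prove upper and lower bounds for each node that match up to constants. The rate depends on the assignment only through the number of dyads the node holds. Interaction does not improve it.

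(2) We show how far the rates of Sun et al. (2025) can be improved under their own definition. The dependence of their $\ell_\infty$ rate on $n$ and $\epsilon$ cannot be improved, including the logarithm. The average squared error can. For $\rho=1$ and $\epsilon=n^{-1/2}$, it is at least a constant for every mechanism that perturbs dyads separately. Its minimax order is $n^{-1/2}$ for their assignment and $n^{-1}$ for a balanced one.

(3) When $n\rho\ge\log n$, our estimator is asymptotically normal at nodes that hold enough dyads, with a variance that does not involve $\epsilon$.

The main difficulty is the upper bound. A node can release a noisy count of the edges it holds, but the mean of this count depends on the parameters of other nodes. Under the triangular assignment, the chain of dependence ends at nodes that hold almost nothing. When $n\rho^2\epsilon^2\to0$, a flipped graph cannot estimate any single node's parameters. We show that it still calibrates the counts to the accuracy required.

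Our lower bounds adapt the Fisher information method for interactive protocols of Barnes et al. (2020). See Cai et al. (2024) for parties that hold many records. The upper bound uses a Gaussian contraction argument in the spirit of Maurer (2016) and a classical one-step correction [Bickel et al. (1993)].

Section 2 gives the setting, and Section 3 the mechanism. Section 4 contains the estimator and the main theorems. Section 5 compares assignments and privacy models, and Section 6 discusses limitations. The remaining proofs are in the Supplementary Material that follows.

## 2 Preliminaries

### 2.1 Local differential privacy with assigned dyads

Let $A=(a_{i,j})$ be the adjacency matrix of a simple directed graph on $[n]=\{1,\dots,n\}$, $n\ge2$.

**Definition 1 (Assignment).** An assignment is a public family of sets $O_i\subset[n]\setminus\{i\}$ such that, for $i\ne j$, exactly one of $j\in O_i$ and $i\in O_j$ holds. Node $i$ holds the list $N_i=\{(a_{i,j},a_{j,i}):j\in O_i\}$, of size $k_i=|O_i|$.

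The *triangular* assignment $O_i=\{j:j>i\}$ is that of Sun et al. (2025). We call an assignment *balanced* if every $k_i\ge n/4$. An example for $n\ge8$ is the *cyclic* assignment: split the nodes into three nearly equal groups, let each group hold all its dyads with the next, and assign dyads within groups arbitrarily.

Any $s$ nodes hold at least $\binom s2$ dyads between them. Hence every assignment satisfies
$$\#\{l:k_l\le x\}\le 2x+1,\qquad x\ge0. \tag{1}$$

**Definition 2 ($\epsilon$-pairwise edge LDP protocol).** A protocol has an output $Z$ whose conditional density given $A$ has the form $\prod_iq_i(z\mid N_i)$, where
$$q_i(z\mid N_i)\le e^\epsilon q_i(z\mid N_i') \tag{2}$$
whenever $N_i$ and $N_i'$ differ in one dyad.

This includes the noninteractive mechanisms of Sun et al. (2025). It also includes fully interactive protocols whose transcript is $\epsilon$-DP for a change of one dyad. There $q_i$ is the product of the conditional densities of the messages of node $i$, set to zero on impossible transcripts.

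Following Sun et al. (2025), a mechanism satisfies *$\epsilon$-weak edge LDP* if it passes each dyad independently through an $\epsilon$-LDP channel. Edge flipping is an example. Such a mechanism satisfies Definition 2 for every assignment.

### 2.2 $p_0$ model

The entries $a_{i,j}$, $i\ne j$, are independent, with
$$P_{i,j}=\mathbb P(a_{i,j}=1)=\rho\, g(\alpha_i+\beta_j),\qquad g(t)=\frac{e^t}{1+\rho e^t}.$$
Here $\theta=(\alpha,\beta)\in\Theta=[-M,M]^{2n}$, $M>0$ is fixed, and $M$ and $\rho\in(0,1]$ are known. This is the $p_0$ model with sender parameters $\alpha_i+\log\rho$. Expected degrees have order $n\rho$.

Throughout, $0<\epsilon\le1$, and $\rho$, $\epsilon$ and the assignment may depend on $n$. Define
$$\kappa=\rho\epsilon,\qquad J_i=\min(k_i\rho,\ k_i^2\kappa^2),\qquad r_i=\frac1{1+n\kappa^2+J_i}.$$
The positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $M$ and on a fixed tuning constant $\lambda\in(0,1/8]$. One may take $\lambda=1/8$.

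## 3 Algorithm to release the network

For each node with $k_i\ge4$, fix a public *reference set* $R_i\subset O_i$ such that
$$|R_i|\ge k_i/4,\qquad k_l\ge\lambda k_i\quad\text{for all }l\in R_i. \tag{3}$$
Such a set exists. By (1), the largest choice $\{l\in O_i:k_l\ge\lambda k_i\}$ omits at most $2\lambda k_i+1\le k_i/2$ nodes of $O_i$.

> **Algorithm 1: Releasing flipped edges and partial degrees**
>
> Let $p=1/(1+e^{-\epsilon/6})$. Each node $i$ does the following, with independent randomness.
>
> 1. It reports every bit of $N_i$ twice. Each report is correct with probability $p$ and flipped otherwise. The reports of all nodes form two matrices $A^{(1)}$ and $A^{(2)}$.
> 2. If $k_i\ge4$, it draws Laplace variables $e_i^\pm$ with scale $6/\epsilon$ and reports
> $$u_i^+=\frac{\sum_{l\in R_i}a_{i,l}+e_i^+}{\rho|R_i|},\qquad u_i^-=\frac{\sum_{l\in R_i}a_{l,i}+e_i^-}{\rho|R_i|}.$$

**Lemma 1.** *Algorithm 1 is a noninteractive $\epsilon$-pairwise edge LDP protocol.*

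*Proof.* One dyad affects at most four reported bits and two counts. Each changes the density by a factor of at most $e^{\epsilon/6}$. ∎

## 4 Theoretical properties

### 4.1 Lower bounds

Let $\Pi$ be the prior under which the coordinates of $\theta$ are independent with density $M^{-1}\cos^2\{\pi t/(2M)\}$ on $[-M,M]$.

**Theorem 1.** *Take any assignment and any $\epsilon$-pairwise edge LDP protocol. Let $i\ne j$, and let $\psi$ be one of $\alpha_i+\beta_j$, $\alpha_i-\alpha_j$ and $\beta_i-\beta_j$. Every estimator satisfies*
$$\int\mathbb E_\theta(\hat\psi-\psi)^2\,d\Pi(\theta)\ge c(r_i+r_j).$$
*Under $\epsilon$-weak edge LDP, the left side is at least $c/(1+n\kappa^2)$.*

**Theorem 2.** *For the triangular assignment, every $\epsilon$-pairwise edge LDP protocol and every estimator satisfy*
$$\sup_{\theta\in\Theta:\ \beta_n=0}\mathbb P_\theta\left(\|\hat\theta-\theta\|_\infty\ge c\min\Big\{1,\sqrt{\frac{\log n}{n\kappa^2}}\Big\}\right)\ge1-n^{-1/8}.$$

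**Remark 1.** For $\rho=1$ and bounded parameters, Theorem 2 matches Theorem 1 of Sun et al. (2025). Their flipping probability spends $\epsilon$ per edge, hence $2\epsilon$ per dyad. This affects only constants, since our lower bounds use $\epsilon\le1$ only through $e^\epsilon-1\le C\epsilon$.

### 4.2 The estimator

For $n<16/\lambda^2$ we use the zero estimator, so assume $n\ge16/\lambda^2$. Let
$$H=\{l:k_l\ge n/8\},\qquad h=|H|.$$
By (1), $h\ge n/2$. Let $\bar\alpha,\bar\beta$ be the averages of $\alpha,\beta$ over $H$. We estimate the identified parameters
$$\alpha_i^*=\alpha_i-\bar\alpha,\qquad \beta_i^*=\beta_i+\bar\alpha.$$
For $s=1,2$, a nonempty $R\subset[n]$ and $b\in\mathbb R^n$, put
$$Y^{(s)}_{j,l}=\frac{a^{(s)}_{j,l}-(1-p)}{\rho(2p-1)},\qquad F_R(t;b)=\frac1{|R|}\sum_{l\in R}g(t+b_l).$$
Then $\mathbb Eu_i^+=F_{R_i}(\alpha_i;\beta)=F_{R_i}(\alpha_i^*;\beta^*)$ and $\mathbb Eu_i^-=F_{R_i}(\beta_i;\alpha)$.

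Call a set $R$ of size $m$ *usable* if $m\kappa\ge1/4$ and $k_l\ge\max(4,\lambda m)$ for all $l\in R$. The first two steps estimate the function $F_R(\cdot\,;\beta^*)$ for a usable $R$.

**Step 1 (pilot).** Let $S=R\cup H$. For $l\in S$, let $\Phi_l(u;b)$ minimize $|F_{R_l}(t;b)-u|$ over $|t|\le M$. Define the sets of vectors compatible with the counts,
$$\mathcal K^\pm=\big\{(\Phi_l(u_l^\pm;b))_{l\in S}:\ b\in[-M,M]^n\big\}.$$
With $G(t)=\rho^{-1}\log(1+\rho e^t)$, minimize
$$\ell(\alpha',\beta')=\sum_{j,l\in S,\ j\ne l}\big\{G(\alpha_j'+\beta_l')-Y^{(1)}_{j,l}(\alpha'_j+\beta'_l)\big\}$$
over $\mathcal K^+\times\mathcal K^-$. Subtract the average of $\alpha'$ over $H$ from the minimizing $\alpha'$, and add it to $\beta'$. Call the result $(\tilde\alpha,\tilde\beta)$. Without the constraint, the stationary equations of $\ell$ are the moment equations of Sun et al. (2025) on $S$.

**Step 2 (correction).** For $l\in R$, set
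$$B_l=\tilde\beta_l+\frac1h\sum_{j\in H\setminus\{l\}}\frac{Y^{(2)}_{j,l}-g(\tilde\alpha_j+\tilde\beta_l)}{g'(\tilde\alpha_j+\tilde\beta_l)},$$
and let
$$\hat F_R(t)=\frac1m\sum_{l\in R}\big\{g(t+\tilde\beta_l)+g'(t+\tilde\beta_l)(B_l-\tilde\beta_l)\big\}.$$

**Step 3 (inversion).** For node $i$ there are three cases.

- (a) If $J_i\ge\max(1,n\kappa^2)$, take $R=R_i$ and $U_i=u_i^+$.
- (b) Otherwise, if $n\kappa^2\ge1$, take $R=H\setminus\{i\}$ and $U_i=|R|^{-1}\sum_{l\in R}Y^{(1)}_{i,l}$.
- (c) Otherwise, set $\hat\alpha_i=0$.

In cases (a) and (b), $R$ is usable (see Section S4), and $\hat\alpha_i$ minimizes $|\hat F_R(t)-U_i|$ over $|t|\le3M$.

The same steps applied to the transposed network give an estimator $\check\beta_i$ of $\beta_i-\bar\beta$. If $n\kappa\ge1$, let $\hat\mu=h^{-1}\sum_{l\in H}B_l$, computed with $R=H$. Otherwise let $\hat\mu=0$. Set $\hat\beta_i=\check\beta_i+\hat\mu$. All minimizers are chosen measurably.

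**Remark 2 (Convex version).** Suppose the nodes of $S$ use at most five distinct reference sets. Then $\mathcal K^\pm$ may be replaced by the larger polytope
$$\{x\in[-M,M]^S:\ x_j\le x_l\text{ whenever }R_j=R_l\text{ and }u_j^\pm\le u_l^\pm\}. \tag{4}$$
Step 1 becomes a convex program, and our proofs cover this version too. For the cyclic assignment, take $R_i$ to be the next group. For the triangular assignment, take $R_i=\{l:2^{s-1}\le k_l<2^s\}$ when $2^s\le k_i<2^{s+1}$. The nodes of $R_i$ then share one reference set, and those of $H$ use at most four.

### 4.3 Optimality and asymptotic normality

The sets $\mathcal K^\pm$ have Gaussian width $O(\sqrt n)$, whereas the full cube has width of order $n$. As a result, the pilot has total squared error $O_p(1/\kappa)$. Step 2 removes its first-order effect, and the second-order remainder is of the same order as the Laplace noise in one count.

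**Theorem 3.** *For every assignment, every $\theta\in\Theta$ and every node $i$, the estimator based on Algorithm 1 satisfies*
$$\mathbb E_\theta(\hat\alpha_i-\alpha_i^*)^2+\mathbb E_\theta(\hat\beta_i-\beta_i^*)^2\le Cr_i.$$
*Hence, for $i\ne j$, the minimax mean squared error of each of $\alpha_i+\beta_j$, $\alpha_i-\alpha_j$ and $\beta_i-\beta_j$ has order $r_i+r_j$, with or without interaction.*

**Remark 3.** Under the normalization $\beta_n=0$ of Sun et al. (2025), the coordinates are $\alpha_i+\beta_n$ and $\beta_j-\beta_n$. Their assignment has $k_n=0$, so these coordinates have risk of order $1/(1+n\kappa^2)$. The improvement appears in contrasts between nodes that hold many dyads.

**Theorem 4.** *Let $n\to\infty$ with $\theta\in\Theta$ and $n\rho\ge\log n$. Take a fixed number of distinct nodes $i$, each satisfying $k_i\ge n\rho\epsilon^2$ and $k_i\rho\epsilon^2\to\infty$. Put*
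$$v_i=\sum_{l\in R_i}P_{i,l}(1-P_{i,l}).$$
*Then the variables $v_i^{1/2}(\hat\alpha_i-\alpha_i^*)$ converge jointly to independent standard normal variables. The same holds with $v_i$ replaced by $\hat v_i=\rho\sum_{l\in R_i}g'(\hat\alpha_i+\tilde\beta_l)$.*

**Remark 4.** Suppose also that $n\rho\epsilon^2=o(k_i)$, and use the largest $R_i$. By (6) below, every protocol has Fisher information at most $\{1+C_M\lambda+o(1)\}v_i$ about $\alpha_i$, where $C_M$ depends only on $M$. Thus $1/v_i$ approaches the information bound as $\lambda\to0$.

## 5 Comparison of assignments and privacy models

For a given assignment, define the minimax average risk
$$\mathcal R=\inf\ \sup_{\theta\in\Theta}\frac1{n(n-1)}\sum_{i\ne j}\mathbb E_\theta(\hat\eta_{i,j}-\alpha_i-\beta_j)^2.$$
The infimum is over $\epsilon$-pairwise edge LDP protocols and estimators $\hat\eta$.

**Corollary 1.** *For every assignment, $\mathcal R\asymp n^{-1}\sum_ir_i$. Along any sequence of assignments, $\mathcal R\to0$ if and only if $n\kappa\to\infty$. When $n\kappa\ge1$, the following hold.*

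*(i) The triangular assignment has the largest risk up to a constant factor, namely*
$$\mathcal R\asymp\frac1{n\rho}\log\Big(1+\frac{n\rho}{1+n\kappa^2}\Big)+\frac1{n\kappa\sqrt{1+n\kappa^2}}.$$

*(ii) Balanced assignments have $\mathcal R\asymp(n\rho)^{-1}+(n\kappa)^{-2}$. This is also the minimax rate under centralized $\epsilon$-edge DP.*

**Table 1.** Order of the minimax average risk for $\rho=1$.

| Privacy model | $n^{-1}\le\epsilon\le n^{-1/2}$ | $n^{-1/2}\le\epsilon\le1$ |
|---|---|---|
| Weak edge LDP, including edge flipping (lower bound) | $1$ | $\dfrac1{n\epsilon^2}$ |
| Pairwise edge LDP, triangular | $\dfrac1{n\epsilon}$ | $\dfrac1{n^{3/2}\epsilon^2}+\dfrac{\log(e/\epsilon)}n$ |
| Pairwise edge LDP, balanced; centralized edge DP | $\dfrac1{n^2\epsilon^2}$ | $\dfrac1n$ |

In sparse networks the models differ even for fixed $\epsilon$. If $d=n\rho$ lies between $2$ and $\sqrt n$, the three rows become $1$, $(\log d)/d$ and $1/d$.

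## 6 Discussion

Perturbing dyads separately and assigning them triangularly are two distinct sources of error, and each can cost a polynomial factor. Algorithm 1 removes the first while still releasing a flipped graph. A balanced assignment removes the second.

We have not optimized the dependence on $M$ or treated $\epsilon\to\infty$. Step 1 is convex for the triangular and cyclic assignments, but we give no efficient algorithm for a general assignment. The upper bound also uses (1) and the fact that a holder knows both directions of a dyad. It does not cover the setting in which each node knows only its out-edges.

## Supplementary Material

### S1 Proofs of Theorems 1 and 2

By (2), the set on which $\prod_jq_j>0$ does not depend on $A$, and we restrict to it. The lists are independent. Hence $Z$ has density $\prod_jf_j(z;\theta)$, where $f_j(z;\theta)=\mathbb E_\theta q_j(z\mid N_j)$, and the lists remain independent given $Z$.

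Fix $i$. Let $X_j$ be the sum of $a_{i,l}-P_{i,l}$ over the entries $a_{i,l}$ contained in $N_j$, and let $n_j$ be their number. Thus $n_i=k_i$, and $n_j\le1$ for $j\ne i$. Differentiating the finite sum $f_j$ gives
$$s_j:=\partial_{\alpha_i}\log f_j(Z;\theta)=\mathbb E_\theta(X_j\mid Z).$$

Each $a_{i,l}$ is independent of the other entries. By (2), the densities of $Z$ given $a_{i,l}=0$ and given $a_{i,l}=1$ are therefore within a factor $e^\epsilon$. Bayes' formula gives $e^{-\epsilon}\le\mathbb P(a_{i,l}=1\mid Z)/P_{i,l}\le e^\epsilon$. Since $P_{i,l}\le e^{2M}\rho$,
$$|s_j|\le Cn_j\kappa. \tag{5}$$

For $j\ne j'$, conditional independence gives $\mathbb Es_js_{j'}=\mathbb EX_jX_{j'}=0$. Also $\mathbb Es_i^2\le\mathbb EX_i^2$. So the Fisher information about $\alpha_i$ satisfies
$$I_i(\theta)=\sum_j\mathbb Es_j^2\le Cn\kappa^2+\min\Big\{\sum_{l\in O_i}P_{i,l}(1-P_{i,l}),\ Ck_i^2\kappa^2\Big\}. \tag{6}$$

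**Proof of Theorem 1.** The van Trees inequality [Gill and Levit (1995)] bounds the Bayes squared error of a scalar parameter below by the reciprocal of the sum of the average Fisher information and the information of the prior. It applies because the density of $Z$ is a finite mixture with smooth positive weights, and the prior density vanishes at $\pm M$. The prior information is $\pi^2/M^2$.

Condition on all coordinates except $\alpha_i$. If $\psi$ involves $\alpha_i$, an estimator of $\psi$ then gives an estimator of $\alpha_i$ with the same error. By (6), its Bayes risk is at least $cr_i$. Transposition gives the same conclusion for $\beta_i$. Applying this to each of the two coordinates in $\psi$ gives the bound $c\max(r_i,r_j)$.

A weak edge LDP mechanism is a protocol for every assignment. Choose one with $k_i=0$ to obtain the last claim. ∎

**Proof of Theorem 2.** At least $\sqrt n$ nodes have $k_i\le\sqrt n$. For each of them, let $\theta^{(i)}$ have
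$$\alpha_i=\tau:=\min\{M,\ c_0(\log n)^{1/2}(n\kappa^2)^{-1/2}\}$$
and all other coordinates zero.

Fix such an $i$, and put $L_j=f_j(Z;\theta^{(i)})/f_j(Z;0)$. Integrating (5) gives $|\log L_j|\le\omega_j:=Cn_j\kappa\tau$. Thus $(L_j-e^{\omega_j})(L_j-e^{-\omega_j})\le0$, that is,
$$0\le L_j^2\le 2L_j\cosh\omega_j-1.$$

For every $T\subset[n]$ we have $\mathbb E_0\prod_{j\in T}L_j=1$. Indeed, this product is the likelihood ratio of $Z$ when the lists in $T$ follow $\theta^{(i)}$ and the others follow $0$. We expand the product, as for multiplicative systems in Azuma (1967), and use $2\cosh\omega-1\le\cosh^2\omega\le e^{\omega^2}$. For small enough $c_0$,
$$\mathbb E_0\prod_jL_j^2\le\prod_j(2\cosh\omega_j-1)\le\exp\{C(n+k_i^2)\kappa^2\tau^2\}\le n^{1/4}.$$

The events $\{\|\hat\theta-\theta^{(i)}\|_\infty<\tau/2\}$ are disjoint, so one of them has $\mathbb P_0$-probability at most $n^{-1/2}$. By Cauchy–Schwarz, its probability under the corresponding $\theta^{(i)}$ is at most $n^{-1/8}$. ∎

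### S2 The pilot estimator

We have $G'=g$. On $[-5M,5M]$, uniformly in $\rho$, we have $g'\ge c$, and $g$ and its first two derivatives are bounded by $C$. Write
$$Y^{(s)}_{j,l}=g(\alpha_j+\beta_l)+D_{j,l}+W^{(s)}_{j,l},\qquad D_{j,l}=(a_{j,l}-P_{j,l})/\rho.$$
The $D_{j,l}$ are independent and centered, with $|D_{j,l}|\le1/\rho$ and $\mathbb ED_{j,l}^2\le C/\rho$. Given $A$ and the Laplace variables, the $W^{(s)}_{j,l}$ are independent and centered. They are bounded by $C/\kappa$, because $2p-1=\tanh(\epsilon/12)$.

Put
$$\delta(k)=(k\rho)^{-1/2}+(k\kappa)^{-1}.$$
A sum of $k$ of the $D_{j,l}$ has fourth moment at most $C(k^2\rho^{-2}+k\rho^{-3})$. Since $x^{3/4}\le x^{1/2}+x$ and $\kappa\le\rho$, their average has $L^4$ norm at most $C\delta(k)$. Including the Laplace term gives
$$\|u_l^\pm-\mathbb Eu_l^\pm\|_{L^4}\le C\delta(k_l). \tag{7}$$

In Sections S2 and S3, $R$ is a usable set of size $m$, and $S=R\cup H$. We first record that
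$$|\Phi_l(u;b)-\Phi_l(u';b')|\le C|u-u'|+C\sup_{|t|\le M}|F_{R_l}(t;b)-F_{R_l}(t;b')|. \tag{8}$$
To see this, suppose $t=\Phi_l(u;b)>t'=\Phi_l(u';b')$. Then $t>-M$ and $t'<M$, so $F_{R_l}(t;b)\le u$ and $F_{R_l}(t';b')\ge u'$. Now use $g'\ge c$.

**Lemma 2.** *Fix any values of the counts, and let the $\gamma_l$ be independent standard normal variables. Then*
$$\mathbb E\sup_{x\in\mathcal K^\pm}\sum_{l\in S}\gamma_lx_l\le C\sqrt n.$$
*The same holds for the polytopes (4) under the condition of Remark 2.*

*Proof.* We use the Sudakov–Fernique inequality: if the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger [Vershynin (2018)]. By continuity, suprema may be taken over rational $b$.

Let $\mathcal H$ be the Sobolev space on $[-M,M]$ with $\|f\|_{\mathcal H}^2=\int(f^2+f'^2)$. Then $\sup|f|\le C\|f\|_{\mathcal H}$. The map $\phi(y)=g(\cdot+y)$ is $C$-Lipschitz from $[-M,M]$ to $\mathcal H$. Let $\xi_l$, $l\in S$, be independent isonormal Gaussian processes on $\mathcal H$.

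By (8) and Sudakov–Fernique, the expectation in the lemma is at most
$$C\,\mathbb E\sup_b\sum_{l\in S}\xi_l\big(F_{R_l}(\cdot\,;b)\big)\le C\sum_{j=1}^n\mathbb E\sup_{|y|\le M}\Xi_j(y),$$
where
$$\Xi_j(y)=\sum_{l\in S:\,j\in R_l}\frac{\xi_l(\phi(y))}{|R_l|}.$$
The increments of $\Xi_j$ have variance at most $C\sigma_j^2(y-y')^2$, where $\sigma_j^2=\sum_{l\in S:\,j\in R_l}|R_l|^{-2}$. Comparison with the process $y\mapsto C\sigma_jy\gamma$, with $\gamma$ standard normal, gives $\mathbb E\sup_y\Xi_j(y)\le C\sigma_j$. By Cauchy–Schwarz, (3) and usability,
$$\Big(\sum_j\sigma_j\Big)^2\le n\sum_{l\in S}\frac1{|R_l|}\le4n\Big(\frac m{\lambda m}+\frac h{n/8}\Big)\le Cn.$$

For (4), consider one group of nodes with a common reference set, ordered by their counts. On this group $x$ is monotone. Summation by parts bounds $\sum\gamma_lx_l$ by $3M$ times the largest absolute partial sum of the $\gamma_l$. By Doob's inequality, this maximum has mean at most $2\sqrt n$. There are at most five groups. ∎

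Let $x=\tilde\alpha-\alpha^*$ and $y=\tilde\beta-\beta^*$, as vectors on $S$. Put $\Delta=\|x\|_2^2+\|y\|_2^2$. Note that $\sum_{j\in H}x_j=0$.

**Lemma 3.** $\|\Delta\|_{L^2}\le C/\kappa$.

*Proof.* **A comparison point.** Put $\alpha_l^\circ=\Phi_l(u_l^+;\beta)$ and $\beta_l^\circ=\Phi_l(u_l^-;\alpha)$. This pair is feasible in Step 1. Let $\Delta^\circ$ be its squared Euclidean distance from $(\alpha,\beta)$ on $S$. Replacing the counts by their means turns this pair into $(\alpha,\beta)$. Hence (7), (8) and $m\kappa\ge1/4$ give
$$\|\Delta^\circ\|_{L^2}\le C\{m\delta(m)^2+n\delta(n)^2\}\le C\Big(\frac1\rho+\frac1{m\kappa^2}\Big)\le\frac C\kappa. \tag{9}$$

**Curvature.** Let $s=|S|\ge n/2$. Write $x=\bar x+x'$ and $y=\bar y+y'$, where $\bar x,\bar y$ are the averages over $S$. Then
$$\sum_{j\ne l}(x_j+y_l)^2=s(s-1)(\bar x+\bar y)^2+(s-1)(\|x'\|_2^2+\|y'\|_2^2)-2\langle x',y'\rangle.$$
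Since $x$ sums to zero on $H$, we have $s\bar x^2\le(s/h)\|x'\|_2^2\le2\|x'\|_2^2$. Also $\bar y^2\le2(\bar x+\bar y)^2+2\bar x^2$. The displayed sum is therefore at least $cn\Delta$.

**The basic inequality.** With all indices in $S$, define
$$V=\sum_j\Big(\sum_{l\ne j}D_{j,l}\Big)^2+\sum_l\Big(\sum_{j\ne l}D_{j,l}\Big)^2,\qquad T^+=\sup_{\alpha'\in\mathcal K^+}\sum_{j\ne l}W^{(1)}_{j,l}(\alpha_j'-\alpha_j^\circ).$$
Define $T^-$ likewise, with $\beta_l'-\beta_l^\circ$ and $\mathcal K^-$. Recentering does not change $\ell$, so $\ell(\tilde\alpha,\tilde\beta)\le\ell(\alpha^\circ,\beta^\circ)$. Expand both sides about the true values $\alpha_j+\beta_l$, use $c\le G''\le C$, and apply Cauchy–Schwarz to the terms containing $D$. This yields
$$cn\Delta\le Cn\Delta^\circ+\sqrt{V\Delta}+\sqrt{V\Delta^\circ}+T^++T^-.$$
Consequently,
$$\Delta\le C\{\Delta^\circ+V/n^2+(T^++T^-)/n\}. \tag{10}$$
The fourth moment bound gives $\|V\|_{L^2}/n^2\le Cn\delta(n)^2\le C/\kappa$.

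**The flipping noise.** Condition on $A$ and the Laplace variables. This fixes $\mathcal K^+$ and $\alpha^\circ$. Since $T^+\ge0$, its square is a convex function of the $W^{(1)}_{j,l}$.

A centered variable bounded by $K$ is dominated in convex order by $K$ times a random sign, and hence by $K(\pi/2)^{1/2}$ times a standard normal variable. Replacing the entries one at a time bounds the conditional mean of $(T^+)^2$ by
$$\frac{Cn}{\kappa^2}\ \mathbb E\Big\{\sup_{\alpha'\in\mathcal K^+}\sum_j\gamma_j(\alpha_j'-\alpha_j^\circ)\Big\}^2.$$
The supremum has mean at most $C\sqrt n$ by Lemma 2. It is $2M\sqrt n$-Lipschitz in $\gamma$, so its variance is at most $4M^2n$ by the Gaussian Poincaré inequality. Thus $\|T^+\|_{L^2}\le Cn/\kappa$, and likewise for $T^-$. Substituting these bounds and (9) into (10) proves the lemma. ∎

### S3 The correction

Write $F=F_R(\cdot\,;\beta^*)$ and $\Lambda=\sup_{|t|\le3M}|\hat F_R(t)-F(t)|$.

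**Lemma 4.** *We have*
$$\|\Lambda\|_{L^2}+\Big\|\frac1m\sum_{l\in R}(B_l-\beta_l^*)\Big\|_{L^2}\le C\delta(m).$$
*If $n\to\infty$ with $n\rho\ge\log n$, then also $\Lambda=O_p(1/(m\kappa))$.*

*Proof.* Put $\tilde\eta_{j,l}=\tilde\alpha_j+\tilde\beta_l$. Taylor's theorem gives
$$\frac{g(\alpha_j+\beta_l)-g(\tilde\eta_{j,l})}{g'(\tilde\eta_{j,l})}=-(x_j+y_l)+O(x_j^2+y_l^2).$$
The $x_j$ sum to zero on $H$, and omitting $j=l$ costs $O(1/n)$. Hence
$$B_l-\beta_l^*=\frac1h\sum_{j\in H\setminus\{l\}}\frac{W^{(2)}_{j,l}+D_{j,l}}{g'(\tilde\eta_{j,l})}+O\Big(\frac{1+\Delta}n+y_l^2\Big). \tag{11}$$

Let $\mathcal F$ be generated by $A$, the Laplace variables and $A^{(1)}$. The pilot is $\mathcal F$-measurable. Take any $\mathcal F$-measurable weights with $|w_l|\le C$. By (11), the sum $m^{-1}\sum_{l\in R}w_l(B_l-\beta_l^*)$ has three parts.

- The remainder part is $O((1+\Delta)/m)$. Its $L^2$ norm is at most $C/(m\kappa)$ by Lemma 3.
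- The $W$ part has conditional mean zero given $\mathcal F$. Its conditional variance is at most $C/(mh\kappa^2)\le C/(m\kappa)^2$.
- The $D$ part has coefficients that depend on $A$, so we bound it uniformly over them.

For the last part, use $1/g'(t)=e^{-t}+2\rho+\rho^2e^t$. The $D$ part is a combination, with coefficients at most $2$, of the bilinear forms
$$\frac1{mh}\sum_{j\in H,\ l\in R,\ j\ne l}e^{\nu\tilde\alpha_j}\,D_{j,l}\,w_le^{\nu\tilde\beta_l},\qquad\nu=-1,0,1. \tag{12}$$
Each is at most $C\Gamma/(mh)$ in absolute value, where $\Gamma$ is the maximum of $|\sum\zeta_jD_{j,l}\zeta'_l|$ over sign vectors $\zeta,\zeta'$. Bernstein's inequality and a union bound over at most $4^n$ choices give
$$\mathbb P\Big(\Gamma>C\sqrt{mn(n+z)/\rho}+C(n+z)/\rho\Big)\le2e^{-z},\qquad z\ge0.$$
So $\|\Gamma\|_{L^2}/(mh)\le C\delta(m)$. Together the three bounds give
$$\Big\|\frac1m\sum_{l\in R}w_l(B_l-\beta_l^*)\Big\|_{L^2}\le C\delta(m). \tag{13}$$
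The case $w_l=1$ is one of the claimed bounds.

Another Taylor expansion gives, uniformly in $|t|\le3M$,
$$\hat F_R(t)-F(t)=f(t)+O(\Delta/m),\qquad f(t)=\frac1m\sum_{l\in R}g'(t+\tilde\beta_l)(B_l-\beta_l^*).$$
Both $f(t)$ and $f'(t)$ are covered by (13). Moreover,
$$\sup_{|t|\le3M}|f(t)|\le|f(0)|+\int_{-3M}^{3M}|f'(t)|\,dt. \tag{14}$$
Minkowski's inequality and Lemma 3 now give $\|\Lambda\|_{L^2}\le C\delta(m)$.

For the last claim, apply (14) separately to the remainder and $W$ parts of $f$. Each has supremum $O_p(1/(m\kappa))$, so only the $D$ part needs a better bound.

We use Theorem 5.2 of Lei and Rinaldo (2015). For a graph on $N$ nodes with independent edges of probability at most $d/N$, where $d\ge\log N$, it states that the centered adjacency matrix has operator norm $O(\sqrt d)$ with probability at least $1-1/N$. Applied to the bipartite graph with biadjacency matrix $A$, it gives $\|D\|_{\rm op}=O_p(\sqrt{n/\rho})$, where $D$ has zero diagonal.

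In (12), take $w_l=g'(t+\tilde\beta_l)$ and replace $(\tilde\alpha,\tilde\beta)$ everywhere by $(\alpha^*,\beta^*)$. Uniformly in $t$, the change is at most
$$\frac{C\|D\|_{\rm op}\sqrt{n\Delta}}{mh}=O_p\Big(\frac1{m\sqrt{\rho\kappa}}\Big)=O_p\Big(\frac1{m\kappa}\Big).$$
The resulting form has nonrandom coefficients. It and its derivative in $t$ have $L^2$ norm at most $C(mn\rho)^{-1/2}\le C/(m\kappa)$. One more use of (14) completes the proof. ∎

### S4 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** If $n<16/\lambda^2$, or in case (c), then $r_i\ge c$ and the zero estimator suffices. In cases (a) and (b), $\mathbb EU_i=F(\alpha_i^*)$. The definition of $\hat\alpha_i$ and $F'\ge c$ give
$$c|\hat\alpha_i-\alpha_i^*|\le|F(\hat\alpha_i)-F(\alpha_i^*)|\le2\Lambda+2|U_i-\mathbb EU_i|. \tag{15}$$

In case (a), $k_i\kappa\ge1$ and $k_i\ge\sqrt n\ge4/\lambda$. So $R_i$ is usable by (3). By (7), (15) and Lemma 4, the mean squared error is at most $C\delta(k_i)^2\le C/J_i\le Cr_i$.

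In case (b), $m\ge n/4$ and $n\kappa\ge1$, so $H\setminus\{i\}$ is usable. Both $\operatorname{Var}U_i$ and $\delta(m)^2$ are at most $C/(n\kappa^2)$. This is at most $Cr_i$, because $n\kappa^2\ge\max(1,J_i)$.

Transposition gives $\mathbb E\{\check\beta_i-(\beta_i-\bar\beta)\}^2\le Cr_i$. It remains to bound the error of $\hat\mu$ as an estimator of $\bar\alpha+\bar\beta$. For every $i$,
$$1/r_i\le1+2\min(n\rho,\ n^2\kappa^2). \tag{16}$$
If $n\kappa<1$, then $r_i\ge1/3$ and $\hat\mu=0$ suffices. Otherwise $H$ is usable and $\min(n\rho,n^2\kappa^2)\ge1$. Lemma 4 and (16) then bound the mean squared error by $C\delta(n)^2\le Cr_i$.

The three contrasts are unchanged when $(\alpha,\beta)$ is replaced by $(\alpha^*,\beta^*)$. The minimax statement therefore follows from Theorem 1. ∎

**Proof of Theorem 4.** For large $n$, the assumptions give $J_i=k_i\rho\ge\max(1,n\kappa^2)$. So case (a) applies, with $m\asymp k_i$ and $\delta(m)\to0$.

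We have $U_i-F(\alpha_i^*)=o_p(1)$, $|\alpha_i^*|\le2M$ and $F'\ge c$. Hence, with probability tending to one, $U_i=F(t)$ for some $|t|\le3M$. On this event $|F(\hat\alpha_i)-U_i|\le2\Lambda$. Multiplying by $\rho m$ and using the last claim of Lemma 4 gives
$$\rho m\{F(\hat\alpha_i)-F(\alpha_i^*)\}=\sum_{l\in R_i}(a_{i,l}-P_{i,l})+O_p(1/\epsilon).$$

Since $\rho mF'(\alpha_i^*)=v_i$ and $\hat\alpha_i-\alpha_i^*=o_p(1)$, the left side equals $v_i(\hat\alpha_i-\alpha_i^*)\{1+o_p(1)\}$. Also $v_i\epsilon^2\asymp k_i\rho\epsilon^2\to\infty$, so the remainder is $o_p(v_i^{1/2})$. The sums for different nodes use different rows of $A$ and are independent. Lindeberg's theorem gives the joint limit. Finally,
$$|\hat v_i/v_i-1|\le C\{|\hat\alpha_i-\alpha_i^*|+(\Delta/m)^{1/2}\}=o_p(1).\qquad∎$$

### S5 Proof of Corollary 1

Theorem 1 uses one prior for all pairs, and Theorem 3 uses one mechanism for all pairs. Averaging gives $\mathcal R\asymp n^{-1}\sum_ir_i$.

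By (1), the $j$th smallest $k_i$ is at least $(j-1)/2$. Under the triangular assignment it equals $j-1$. Halving $k_i$ increases $r_i$ by a factor of at most four. Hence the triangular assignment is the worst up to a constant.

Put $K=1+n\kappa^2$. For the triangular assignment,
$$\sum_ir_i\asymp\sum_{k=0}^{n-1}\Big(\frac1{K+k\rho}+\frac1{K+k^2\kappa^2}\Big)\asymp\frac1\rho\log\Big(1+\frac{n\rho}K\Big)+\frac{\arctan(n\kappa/\sqrt K)}{\kappa\sqrt K}.$$
The comparison with the integrals over $[0,n]$ is valid because each summand decreases by a factor of at most three per step. If $n\kappa\ge1$, then $n\kappa/\sqrt K\ge2^{-1/2}$. This proves (i).

The expression in (i) tends to zero when $n\kappa\to\infty$, and so does the risk of every assignment. Conversely, (16) gives $r_i\ge1/(1+2n^2\kappa^2)$.

For a balanced assignment, $1/r_i\asymp1+\min(n\rho,n^2\kappa^2)$, which gives the rate in (ii). Algorithm 1 also satisfies centralized $\epsilon$-edge DP, so it supplies the centralized upper bound. For the lower bound, repeat Section S1 with one party holding all entries. The proof of (5) changes only one edge at a time, so it gives $I_i\le C\min(n\rho,n^2\kappa^2)$. The van Trees inequality completes the proof. ∎
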